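# A sublogarithmic approximation, and no constant one unless P = NP, for the largest common subtree of unordered trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We measure the similarity of two unordered labeled trees by the largest number of equally labeled nodes that can be laid on one another while preserving ancestry. This is the largest common subtree problem, and it places no restriction on heights, degrees or repeated labels. It was known to be MAX SNP-hard and to be approximable within $O(\log n)$ on trees with $n$ nodes. We improve both bounds. We give a randomized polynomial-time algorithm with ratio $O((\log n)^{2/3}(\log\log n)^4)$, which also handles arbitrary non-negative scores on pairs of nodes. For trees over an unbounded alphabet, we show that every constant ratio is NP-hard, and that for every fixed $\epsilon>0$ the ratio $(\log n)^{1/2-\epsilon}$ is impossible in polynomial time unless NP has quasi-polynomial-time algorithms. The algorithm rounds a recursive fractional matching between the two trees, using the fact that such a matching either can be rounded in one tree alone or becomes well spread after some levels are skipped.

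## 1 Introduction

Much of the data exchanged between systems is hierarchical, and the order of the children of a node often has no meaning. Two copies of a directory, or two XML exports of a catalogue, may list the same content in different orders. They may also group it differently, as when one copy has a folder that the other has emptied into its parent. A similarity measure should look past both kinds of difference.

Gollapudi and Panigrahy [8] compare hierarchies by their best super-imposition. They align the trees level by level, which leads to a recursive Earth Mover's Distance, and they sketch this distance with min-hashes. Their guarantees assume that all leaves have the same depth and distinct labels.

For arbitrary trees, a super-imposition should be free to skip nodes, provided it respects ancestry. The maximum number of matches is then the size of the *largest common subtree*. Here even the comparison of a single pair of trees is poorly understood. We ask how well this similarity can be computed.

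### 1.1 Related Work

Ancestry-preserving matchings go back to Tai [14]. For ordered trees, the best one can be found in polynomial time; see [2] for a survey and [10] for recent algorithms. For unordered trees the problem is NP-hard [16], and Zhang and Jiang [15] proved it MAX SNP-hard. Halldórsson and Tanaka [9] obtained the ratio $O(\log^2 n)$. These are the bounds recorded in the compendium [5].

Akutsu et al. [1] give a ratio logarithmic in the number of branching nodes of the optimum, which is $O(\log n)$ in general, and constant ratios for trees of bounded height. We know of no better general ratio and of no super-constant hardness. The tree edit distance counts the unmatched nodes instead of the matched ones, and approximation ratios do not transfer between the two problems.

Our proofs build on several earlier ideas. Splitting the optimum into logarithmically many classes of paths is in the spirit of [1, 9]. The linear program for one level is that of Canzar et al. [4], who round it within a factor of two. The sampler of Section 4.3 follows Garg, Konjevod and Ravi [7]. Algorithm 1 is a nibble [12], and its martingale analysis is modeled on that of Blikstad et al. [3] for matchings in graphs. The lower bound turns a proof system into conjunctions as in [6], and composes an instance with itself as in [11].

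### 1.2 Contributions of this study

We prove two results.

- A super-imposition within a factor $O((\log n)^{2/3}(\log\log n)^4)$ of the best one can be found in randomized polynomial time (Theorem 2).
- Over an unbounded alphabet, every constant ratio is NP-hard. The ratio $(\log n)^{1/2-\epsilon}$ is impossible unless NP has quasi-polynomial-time algorithms (Theorem 3).

Thus, if NP has no randomized quasi-polynomial-time algorithms, the best ratio lies between $(\log n)^{1/2-o(1)}$ and $(\log n)^{2/3+o(1)}$. We do not determine the exact exponent.

The algorithm starts from a recursive fractional matching with $O(\log n)$ levels. Rounding a level loses a constant fraction of everything beneath it, so the direct approach can afford to keep only a constant number of levels. We keep many more. We first round in one tree only and discard whatever collides in the other. If little collides for many levels, we collect those levels. If much collides, we show that skipping these levels spreads the fractional matching out, and that a spread matching can be rounded with almost no loss.

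## 2 Models and Definitions

All trees are rooted and unordered, and $n$ is the total number of nodes of the two input trees $T_1,T_2$. We write $u\succeq u'$ if $u$ is an ancestor of $u'$ or equal to it. Two nodes are *incomparable* if neither is an ancestor of, or equal to, the other.

**Definition 1 (similarity).** *A* super-imposition *is a set of pairs in $T_1\times T_2$ such that any two of its pairs $(u,v),(u',v')$ satisfy $u\succeq u'\iff v\succeq v'$. Given scores $w(u,v)\ge0$, the similarity $sim(T_1,T_2)$ is the largest total score of a super-imposition. For labeled trees the score is $1$ on pairs with equal labels and $0$ otherwise.*

A super-imposition is automatically one-to-one. The definition also applies to forests.

Our algorithm works with objects called *states*. A state $s$ has a *top* $(u_s,v_s)\in T_1\times T_2$, an integer *class*, and a *value* $L_s>0$.

**Definition 2 (packing).** *A state $s$* covers *the nodes in the subtrees of $u_s$ and $v_s$. It is* above *$t$, and $t$ is* below *$s$, if it covers $u_t$ or $v_t$. Two states are* independent *if neither is above the other. Given masses $y_s\ge0$, the* load *of a node is the total mass of the states covering it. The masses form a* packing *if every load is at most $1$. The value of the packing is $\sum_s y_sL_s$.*

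The lower bound uses the following result.

**Theorem 1 ([13]).** *For every integer $k\ge2$ and every $\delta>0$, satisfiability of formulas of size $N$ has a non-adaptive polynomial-time PCP verifier with the following properties. It uses $O(\log N)$ random bits and reads $k^2+2k$ bits of the proof. For each random string it accepts at most $2^{2k}$ settings of these bits. Its completeness is at least $1-\delta$ and its soundness is at most $2^{-k^2}+\delta$.*

## 3 A fractional similarity measure for trees

Discard all scores smaller than $1/(2n)$ times the largest one, and rescale. This loses at most a quarter of the similarity. The positive scores now lie in $[1,2n]$, so $sim(T_1,T_2)\le n^2$. Put
$$h=\lfloor 2\log_2 n\rfloor+1,\qquad \gamma=\frac1{1000h^5}.$$

We create states of classes $i=0,\dots,h-1$ in turn. A pair lies *inside* another if both of its nodes are proper descendants of the corresponding nodes. For each pair $e$ of positive score, from the bottom up, let
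$$f_i(e)=w(e)+\max\Big\{LP_i(e,\emptyset),\ \max_{e'}\big(f_i(e')+LP_i(e,e')\big)\Big\}.$$
Here $e'$ ranges over the pairs of positive score inside $e$. The number $LP_i(e,e')$ is the largest value of a packing of states of class less than $i$ whose tops lie inside $e$ and are incomparable with $e'$ in both trees. For $e'=\emptyset$ the last condition is dropped. Each such number is the optimum of a linear program.

If $f_i(e)\ge2^i$, we create a state $s$ with top $e$, class $i$ and value $L_s=\min\{f_i(e),2^{i+1}\}$. Unrolling the recurrence gives a *chain* of nested pairs and one packing for each pair of the chain. These packings cover disjoint sets of nodes, so their sum is a packing. Multiply this sum and the score of the chain by $L_s/f_i(e)$, and call the results $y(s,\cdot)$ and $w_s$. Then
$$L_s=w_s+\sum_t y(s,t)L_t. \tag{1}$$
Finally, let $y_0$ be a packing of the largest value over all states, and let $L_0$ be its value.

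**Lemma 1.** $L_0\ge sim(T_1,T_2)$.

*Proof.* The pairs of positive score in an optimal super-imposition form a forest. Let $W(e)$ be the total score of the subtree of $e$ in this forest, and give $e$ the class $i=\lfloor\log_2W(e)\rfloor$. At most one child of $e$ has class $i$, and the others have lower classes. By induction, $f_i(e)\ge W(e)$. Since $2^i\le W(e)<2^{i+1}$, a state with top $e$ and class $i$ exists and has value at least $W(e)$. The states of the roots of the forest form a packing. □

A *history* is a sequence of states $s_0,\dots,s_j$ with every $y(s_i,s_{i+1})>0$. Its mass is the product of these numbers, and its value is its mass times $L_{s_j}$. For a history *from $y_0$* we also multiply by $y_0(s_0)$. Classes decrease along a history.

We often use the following fact, which is immediate by induction. Take a set of histories from $s$, none a prefix of another, and add up their masses by last state. The result is a packing of value at most $L_s$. The same holds for histories from $y_0$.

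A *solution* is a set of states any two of which are independent or joined by a history. Its value is the sum of the values of its states. The chains of a solution together form a super-imposition. Indeed, if a history leads from $s$ to $t$, then the top of $t$ lies inside some pair of the chain of $s$ and is incomparable, in both trees, with the next pair if there is one.

**Lemma 2.** *In polynomial time we can compute a number $\omega>0$ and a system of states arranged in $D\le h$ layers, with the following properties.*

1. *The packing $y_0$ is supported on layer $1$. Each $y(s,\cdot)$ is a packing of value at most $L_s$, supported on states of the next layer that have lower class and lie inside $s$.*
2. *If $s$ has a higher class than $t$, then $L_s\ge(4h/\gamma)L_t$.*
3. *Let $V$ be the value of $y_0$. The histories from $y_0$ to layer $D$ have total value at least $V/2$.*
4. *$\omega DV\ge sim(T_1,T_2)/O(\log^3h)$, and a solution of value $X$ gives a super-imposition of score at least $\omega X$.*

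*Proof.* Let $\mu(s)$ be the total mass of the histories from $y_0$ to $s$. By (1), $\sum_s\mu(s)w_s=L_0$. Also $\sum_s\mu(s)L_s\le hL_0$, since each class contributes at most $L_0$. So the states with $w_s/L_s\ge1/(2h)$ account for at least half of the first sum.

Let $g=\lceil\log_2(4h/\gamma)\rceil+1$. Sort these states by their class modulo $g$ and by the power of two $\omega$ with $\omega\le w_s/L_s<2\omega$. There are $O(\log^2h)$ buckets. Call the states of the best bucket *active*. Then
$$\omega\sum_{s\text{ active}}\mu(s)L_s\ge L_0/O(\log^2h).$$

Let $V_j$ be the total value of the histories from $y_0$ that end at their $j$-th active state. The sequence $V_j$ is non-increasing, and its sum is $\sum_{s\text{ active}}\mu(s)L_s$. Choose $d$ to maximize $dV_d$. Then $dV_d\ge\sum_jV_j/O(\log h)$ and $V_{\lceil d/2\rceil}\le2V_d$.

Make one layer, holding a copy of each active state, for each $j=\lceil d/2\rceil,\dots,d$. There are $D\ge d/2$ layers. The new $y(s,t)$ is the total mass of the histories from $s$ to $t$ with no active state in between. The new $y_0$ comes from the histories that end at their $\lceil d/2\rceil$-th active state. Properties 1, 3 and 4 follow. Property 2 holds because distinct active classes differ by at least $g$. □

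From now on we work in this layered system, and $y^j$ denotes the $j$-th power of the matrix $y$.

## 4 Rounding algorithms for one step

We describe three ways to round a packing. Section 5 combines them.

### 4.1 Independent rounding loses a constant factor

**Proposition 1.** *Given a packing $y$, we can sample a set of pairwise independent states that contains each $t$ with probability at least $y_t/8$.*

*Proof.* Mark each $t$ independently with probability $y_t/4$. Keep $t$ if it is marked and no other marked state is above it. The states above $t$ have mass at most $2$, so with probability at least $1/2$ none of the others is marked. □

Applied to $y_0$, this gives expected value $V/8$, while the layers together hold $\Omega(DV)$. Applying it again at every layer does not help, since the guarantee decays geometrically. We will use it only once.

### 4.2 Rounding a spread packing

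Let $1/h\le\eta\le1$. We call a packing $\pi$ *spread* if it satisfies three conditions.

- **(a)** The states of any single class put load at most $\eta^2$ on each node.
- **(b)** For each $t$ in the support, the states of higher class below $t$ have mass at most $\gamma$.
- **(c)** For each $t$ in the support and each $p\in T_1$, the states $s$ with $u_s\succeq p$ and $v_s\preceq v_t$ have mass at most $2\gamma$. The same holds with the two trees exchanged.

In this subsection we consider only states in the support of $\pi$. The *blockers* of $t$ are the states of higher class above $t$. Put $\Theta=4/\eta^2$, and note that $\gamma\Theta\le\eta^3/250$.

**Algorithm 1** Round($\pi$)

1. Process the classes from the highest to the lowest. For each state $t$ of the current class:
   - Let $\sigma_t$ be the sum of the rates of its blockers.
   - If no blocker is marked and $e^{\sigma_t}\le\Theta$, give $t$ the *rate* $x_t=(1-\eta)\pi_te^{\sigma_t}$. Otherwise let $x_t=0$.
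   - Mark $t$ independently with probability $1-e^{-x_t}$.
2. Return each marked $t$ such that no other marked state of its class is above it and no marked state of higher class is below it.

**Lemma 3.** *If $\pi$ is spread, the returned states are pairwise independent, and each $t$ is returned with probability at least $(1-6\eta)\pi_t$.*

*Proof.* Suppose that $t'\ne t$ is above $t$ and both are marked. Then $t'$ is not a blocker of $t$. If they have the same class, $t$ is not returned. If $t'$ has the lower class, $t'$ is not returned. This proves independence.

Fix $t$. Let $\Pr'$ and $E'$ refer to the run of the higher classes in which the blockers of $t$ receive their rates as usual but are never marked. An outcome of these classes with no marked blocker has true probability $e^{-\sigma_t}$ times its probability under $\Pr'$.

Let $\Lambda$ be the total rate of the states of the class of $t$ that are above $t$, including $t$. Given such an outcome, the probability that $t$ is the only one of them to be marked is
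$$(1-e^{-x_t})e^{-(\Lambda-x_t)}\ge x_te^{-\Lambda}\ge x_t(1-\Lambda).$$
By (b), a state of higher class below $t$ is marked with $\Pr'$-probability at most $\gamma\Theta$. So for any event $\mathcal G$ on which $e^{\sigma_t}\le\Theta$,
$$\Pr[t\text{ is returned}]\ge(1-\eta)\pi_t\big(\Pr{}'[\mathcal G]-\gamma\Theta-E'[\Lambda 1_{\mathcal G}]\big).\tag{2}$$

**Part 1.** We bound the rates on the side of $T_1$. Let $S$ consist of the states that cover $u_t$ and have class at least that of $t$. For $s\in S$, let $\alpha_s$ be the total rate of the members of $S$ of higher class than $s$. Put
$$Z=\sum_{s\in S}x_se^{-\alpha_s},$$
and let $Z_0$ be the part of this sum from the class of $t$. Applying $e^{-\alpha}-e^{-\alpha-\lambda}\le\lambda e^{-\alpha}$ to each class in turn gives $e^{-\alpha_t}\ge1-Z$.

The *region* of a state $s$ is the highest node $v_{s'}$, over states $s'$, with $v_{s'}\succeq v_s$. By (c), the members of $S$ in any one region have mass at most $2\gamma$. Those in the region of $t$ therefore contribute at most $2\gamma\Theta$ to $Z$.

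Take $s\in S$ in another region, and call a blocker of $s$ *free* if it is not in $S$. The other blockers of $s$ have total rate at most $\alpha_s$. A free blocker does not cover $u_t$, hence not $u_s$, so it covers $v_s$ and has the region of $s$. It follows that it is not a blocker of $t$, and that states in different regions have no common free blocker.

Define $N_s$ as follows. Start at $1$. For each class, let $\lambda$ be the total rate of the free blockers of $s$ in that class. Multiply by $e^\lambda$ if none of them is marked, and by $0$ otherwise. Freeze the value just before the product of the factors $e^\lambda$ would exceed $\Theta$.

The rates of a class are fixed before its marks are drawn, so this process is a martingale under $\Pr'$. Thus $E'N_s=1$ and $N_s\le\Theta$. For $s,s'$ in different regions the product of the two processes is also a martingale, so $E'[N_sN_{s'}]=1$. If $x_s>0$, the process was never frozen, and therefore
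$$x_se^{-\alpha_s}\le(1-\eta)\pi_sN_s .$$
This inequality is trivial when $x_s=0$.

The sum of the right-hand sides has mean at most $1-\eta$. Its variance is at most $2\gamma\Theta$, because only states in the same region are correlated. Chebyshev's inequality and (a) now give
$$\Pr{}'[Z>1-\eta/2]\le\frac{2\gamma\Theta}{(\eta/4)^2}\le\frac\eta7,\qquad E'Z_0\le\eta^2+2\gamma\Theta\le1.01\eta^2 .$$

**Part 2.** When $Z\le1-\eta/2$ we have $e^{\alpha_t}\le2/\eta$. The states of the class of $t$ that cover $u_t$ then have total rate $e^{\alpha_t}Z_0\le2Z_0/\eta$.

The same argument applies on the side of $T_2$. Let $\mathcal G$ be the event that $Z\le1-\eta/2$ on both sides. On this event $e^{\sigma_t}\le(2/\eta)^2=\Theta$. Moreover $\Pr'[\mathcal G]\ge1-2\eta/7$ and $E'[\Lambda1_{\mathcal G}]\le4.04\eta$. The bracket in (2) is at least $1-5\eta$, which proves the lemma. □

**Remark 1.** The proof needs only upper bounds on the rates, except for the factor $x_t$ that leads to (2). So rates may be rounded down to polynomially many bits with negligible loss.

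### 4.3 Rounding in one tree only

We can round $y(s,\cdot)$ without any loss if we ignore $T_2$. Visit the nodes $p$ of $T_1$ from the root down. Let $\lambda_p$ be the mass of the states $t$ for which $u_t$ is a proper ancestor of $p$. If none of them has been drawn, draw at most one state with $u_t=p$, choosing $t$ with probability $y(s,t)/(1-\lambda_p)$. By induction, each $t$ is drawn with probability $y(s,t)$. The drawn states have incomparable nodes in $T_1$.

Call the drawn states the children of $s$, and repeat independently for each of them. This produces a random tree of states, the *world* of $s$. It has at most one state for each node of $T_1$.

A state $t$ of the world is *clear* if no state of the world, other than $t$ and its ancestors, covers $v_t$. Equivalently, no sibling of $t$ or of an ancestor of $t$ covers $v_t$. Let $c_j(s,t)$ be the probability that $t$ appears at depth $j$ and is clear, and put
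$$\phi_j(s)=\frac1{L_s}\sum_tc_j(s,t)L_t\le1 .$$

These numbers can be computed in polynomial time. For a fixed $t$, the probability that $s''$ is drawn as a child of $s'$ while no other child covers $v_t$ is found by one pass up $T_1$. Then $c_j(s,t)$ is the sum, over histories from $s$ to $t$, of the products of these probabilities.

**Lemma 4.**

1. *The clear states form a solution of expected value $\sum_j\phi_j(s)L_s$.*
2. *$\phi_{j+j'}(s)\le\phi_j(s)\max_t\phi_{j'}(t)$. In particular, $\phi_j(s)$ is non-increasing in $j$.*
3. *For all $p\in T_1$ and $q\in T_2$, the states covering both $p$ and $q$ have mass at most $1/2$ under $y^j(s,\cdot)-c_j(s,\cdot)$.*

*Proof.* Consider two clear states, neither an ancestor of the other in the world. Their nodes are incomparable in $T_1$ by construction, and in $T_2$ because both are clear. This proves the first claim.

If a state at depth $j+j'$ is clear, then its ancestor $t$ at depth $j$ is clear, and it is clear in the world of $t$. The world of $t$ is independent of the draws that decide whether $t$ is clear. This proves the second claim.

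For the third claim, we may assume that $s$ covers $p$ and $q$. Let $z_i$ be the mass under $y^i(s,\cdot)$ of the states covering both, so that $z_0=1$. At most one state at depth $j$ of the world covers $p$. The mass to be bounded is therefore the probability of the event $\mathcal E$ that some state at depth $j$ covers $p$ and $q$ and is not clear. In particular $\Pr[\mathcal E]\le z_j$.

If $\mathcal E$ occurs, some state at depth at most $j$ covers $q$ but not $p$, while its parent covers both. The expected number of such states at depth $i+1$ is at most $z_i-z_{i+1}$, because each $y(s',\cdot)$ puts load at most $1$ on $q$. Summing over $i$ gives $\Pr[\mathcal E]\le1-z_j$. Hence $\Pr[\mathcal E]\le1/2$. □

## 5 Rounding algorithms for trees of larger height

Let $k=\lceil\log_2(1/\gamma)\rceil=O(\log h)$, and let $\tau$ be the largest integer with
$$16k^2\tau^3h\le D^2. \tag{3}$$
We will find a solution of expected value $\Omega(\max\{1,\tau\}V)$. If $\tau=0$, Proposition 1 applied to $y_0$ does this. So assume $\tau\ge1$ and put
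$$\eta=1/\tau,\qquad B=k^2\tau,\qquad J=\lceil D/\tau\rceil,\qquad R=\tau^2 .$$
Since $D\le h$, (3) implies that $B$ and $R$ are at most $D/(16\tau)$, and that $\eta\ge1/h$.

Go through the layers from the last to the first. Call a state $s$ *rich* if $\phi_\tau(s)\ge1/2$ in the current system. For a rich state, record the solution of Lemma 4, which has expected value at least $\tau L_s/2$. Then delete the state by setting all masses into it to zero. At the end, every remaining state has $\phi_\tau(s)<1/2$.

Call a remaining state $s$ *good* if it lies in one of the layers $1,\dots,D-B$ and, under the remaining masses $y^B(s,\cdot)$, the states of class less than $\mathrm{class}(s)-J$ have value at most $\eta L_s$.

**Algorithm 2** Superimpose

1. Find and delete the rich states.
2. If the remaining histories from $y_0$ to layer $D$ have value less than $V/4$, take the histories of the original system that end at their first rich state. Apply Proposition 1 to their packing, and return the recorded solutions of the chosen states.
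3. Otherwise process the good states $s$ from the last layer to the first. Apply Algorithm 1 to the packing of Lemma 6 below. Let $Sol(s)$ consist of $s$ and the solutions $Sol(t)$ of the returned states $t$.
4. Take the remaining histories from $y_0$ that end at their first good state. Apply Proposition 1 to their packing, and return the solutions $Sol(s)$ of the chosen states.

If the algorithm returns in step 2, the deletions removed value at least $V/2-V/4$ from layer $D$. So the packing in that step has value at least $V/4$, and the output has expected value at least $\tau V/64$.

We now assume that step 3 is reached. Lemmas 5 and 6 refer to the system after the deletions.

**Lemma 5.** *The histories from $y_0$ that end at good states have total value at least $DV/16$.*

*Proof.* Every layer has value at least $V/4$. So the layers $1,\dots,D-B$ have total value at least $DV/8$.

Consider a random path that starts at $s$ with probability $y_0(s)L_s/V$, moves from $s$ to $t$ with probability $y(s,t)L_t/L_s$, and stops with the remaining probability. The value of a history is $V$ times the probability that the path begins with it.

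Along any path, the drops in class over all windows of $B$ steps add up to at most $Bh$. So at most $Bh/J$ windows drop by more than $J$. From a state in the first $D-B$ layers that is not good, such a drop occurs with probability greater than $\eta$. The histories ending at these states therefore have value at most $VBh/(J\eta)\le Vk^2\tau^3h/D$. By (3), this is at most $DV/16$. □

Let $Q_s$ be the total value of the histories from $s$ that end at good states, including the one-state history if $s$ is good. Each layer contributes at most $L_s$, so $Q_s\le DL_s$.

**Lemma 6.** *For each good $s$ we can compute in polynomial time a spread packing $\pi$, of value at most $L_s$, on good states reachable from $s$, such that*
$$\sum_t\pi_tQ_t\ge Q_s-7\frac D\tau L_s .$$

*Proof.* **Part 1.** We first skip $B$ layers. No state is rich, so $\phi_{k\tau}\le2^{-k}\le\gamma$ everywhere, by Lemma 4. Consider row $s$ of the matrix
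$$(y^{k\tau}-c_{k\tau})^k .$$
It is entrywise at most $y^B(s,\cdot)$. Each of the $k$ factors removes value at most $\gamma L_s$, and $k\gamma\le\eta$.

If a state covers two nodes $p\in T_1$ and $q\in T_2$, so do all earlier states of its histories. Applying the third claim of Lemma 4 to each factor shows that the states covering both $p$ and $q$ have mass at most $2^{-k}\le\gamma$ in this row.

Now remove the states of class less than $\mathrm{class}(s)-J$. As $s$ is good, this costs at most another $\eta L_s$. Call the resulting packing $\hat y$, and call its states *guards*. We have
$$Q_s\le BL_s+2\eta DL_s+\sum_g\hat y_gQ_g. \tag{4}$$

**Part 2.** Call a state *eligible* if it is good and has class less than $\mathrm{class}(s)-J$. For a guard $g$ and $1\le i\le R$, the histories from $g$ that end at their $i$-th eligible state give a packing. Let $\pi^g$ be the average of these $R$ packings, and let $\pi=\sum_g\hat y_g\pi^g$. This is a packing of value at most $L_s$, and dynamic programming computes it. A history has at most one state of each class, so each class has load at most $1/R=\eta^2$. This is condition (a).

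Split the histories counted by $Q_g$ according to their last state. Those that end at an ineligible state involve at most $J$ classes, so they contribute at most $JL_g$. Those that end at one of their first $R-1$ eligible states contribute at most $RL_g$. All others are counted in full by $\sum_t\pi^g_tQ_t$. With (4), this gives
$$\sum_t\pi_tQ_t\ge Q_s-(B+2\eta D+J+R)L_s\ge Q_s-6\frac D\tau L_s .$$

**Part 3.** Let $b_t$ be the $\pi$-mass of the states of higher class below $t$, plus the $\hat y$-mass of the guards below $t$. Every guard has a higher class than every eligible state. The states above any given state have $\pi$-mass at most $2$. Exchanging the order of summation and using property 2 of Lemma 2, we get
$$\sum_t\pi_tL_tb_t\le2\cdot\frac\gamma{4h}\Big(\sum_{t'}\pi_{t'}L_{t'}+\sum_g\hat y_gL_g\Big)\le\frac\gamma hL_s .$$
Remove from $\pi$ all states with $b_t>\gamma$. They have value at most $\eta L_s$, so $\sum_t\pi_tQ_t$ drops by at most $(D/\tau)L_s$. Condition (b) now holds.

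For (c), fix a surviving state $t$ and a node $p\in T_1$. Suppose that $\pi^g$ gives mass to a state $t'$ with $u_{t'}\succeq p$ and $v_{t'}\preceq v_t$. Then $g$ covers $p$, and $v_g$ is comparable with $v_t$. So either $g$ covers both $p$ and $v_t$, or $g$ is below $t$. The guards of each kind have mass at most $\gamma$, and each $\pi^g$ puts load at most $1$ on $p$. The argument for $p\in T_2$ is the same. □

**Theorem 2.** *There is a randomized polynomial-time algorithm that, given two unordered trees with $n$ nodes in total and non-negative scores on pairs of nodes, returns a super-imposition of expected score at least*
$$\frac{sim(T_1,T_2)}{O\big((\log n)^{2/3}(\log\log n)^4\big)} .$$

*Proof.* Suppose that Algorithm 2 reaches step 3. Put $\rho=13D/\tau$, and let $A_s$ be the expected value of $Sol(s)$. We show that $A_s\ge Q_s/\rho$ by induction from the last layer. The run of Algorithm 1 at $s$ is independent of the solutions $Sol(t)$, and $\sum_t\pi_tQ_t\le DL_s$. So Lemmas 3 and 6 give
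$$A_s\ge L_s+\frac{1-6\eta}\rho\sum_t\pi_tQ_t\ge L_s+\frac{Q_s-13(D/\tau)L_s}\rho=\frac{Q_s}\rho .$$

By Lemma 5, the masses of the packing in step 4, weighted by $Q_s$, add up to at least $DV/16$. The output therefore has expected value at least $DV/(128\rho)=\Omega(\tau V)$.

In all cases the expected value is $\Omega(\max\{1,\tau\}V)$. By the choice of $\tau$,
$$\frac{D}{\max\{1,\tau\}}=O\big((k^2hD)^{1/3}\big)=O(h^{2/3}\log h).$$
Property 4 of Lemma 2 now gives the ratio $O(h^{2/3}\log^4h)$, and $h=O(\log n)$. □

No output exceeds the optimum. So polynomially many independent runs achieve twice this ratio with high probability.

## 6 Lower bound on the approximation ratio

The notation of this section is independent of Sections 3 to 5. We start from $m\ge2$ conjunctions, each consisting of exactly $q$ literals on distinct variables. Let $\alpha$ be the largest number of them that can be satisfied together, and fix an integer $t\ge1$.

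### 6.1 A graph that detects inconsistent choices

Take a prime $P\in[m,2m]$ and index the conjunctions by distinct elements of $\mathbb Z_P$. Each of the $\Lambda=P(P-1)$ affine bijections of $\mathbb Z_P$ puts the conjunctions in some order.

We build a bipartite graph $H$. For each of these orders and each variable with $r\ge1$ occurrences, $H$ has a cycle on the vertices $0,\dots,4r-1$, with the even vertices on the left. Number the occurrences $0,\dots,r-1$ in the given order. The conjunction containing occurrence $i$ *reserves* the edge $\{4i,4i+1\}$ if the literal is positive, and the edge $\{4i+1,4i+2\}$ if it is negative. One perfect matching of the cycle contains all its positive edges, and the other contains all its negative edges.

Each conjunction also reserves $\Lambda qt$ isolated edges of its own. Thus it reserves $b=\Lambda q(t+1)$ edges in total, and all reserved edges are vertex-disjoint. Each side of $H$ has $K=m\Lambda q(t+2)$ vertices, of which $2m\Lambda q$ lie on cycles.

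**Lemma 7.** *Let $S$ be a set of conjunctions. A matching of the cycles that contains all cycle edges reserved by $S$ has at most $2m\Lambda q-\Lambda(|S|-\alpha)/40$ edges.*

*Proof.* Suppose that a variable occurs $n_+$ times positively and $n_-$ times negatively in $S$, and let $\nu=\min\{n_+,n_-\}$. Consider its occurrences in $S$ in a random one of the $\Lambda$ orders. We claim that consecutive ones change sign at least $\nu/20$ times on average.

For $\nu<5$ this is clear. Otherwise take $\lfloor\nu/5\rfloor\ge\nu/10$ disjoint intervals of $\{0,\dots,P-1\}$, each of length $\lceil4P/\nu\rceil\le5P/\nu$. A random affine bijection sends any two distinct points to a uniform pair of distinct points. So the number of positive occurrences in an interval has mean at least $4$ and variance at most its mean. It is zero with probability at most $1/4$, and the same holds for negative occurrences. Each interval therefore contains a sign change with probability at least $1/2$. This proves the claim.

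Between two consecutive edges of opposite signs reserved by $S$ lies a path with an odd number of vertices. One of them is unmatched. Hence the matching falls short of a perfect one by at least $(\Lambda/40)\sum\nu$ edges, where the sum is over the variables. Giving each variable its majority sign in $S$ violates at most $\sum\nu$ members of $S$. So $\sum\nu\ge|S|-\alpha$. □

### 6.2 Propagating the gap up the tree

Let $F_0$ and $G_0$ be empty forests. The forest $F_g$ contains a copy of $F_{g-1}$ for each left vertex of $H$. For each conjunction $c$ it also has a new node $a_c$ of *generation* $g$. This node is the parent of the roots of the $b$ copies at the left ends of the edges reserved by $c$. The forest $G_g$ is built in the same way from the right vertices, with new nodes $a'_c$.

The pair $(a_c,a'_c)$ has score $bK^{g-1}$. For each edge of $H$, the pairs between the copies at its two ends have the scores they have in $(F_{g-1},G_{g-1})$. All other scores are zero.

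Call $bK^{j-1}$ the *size* of a node of generation $j$. Three facts follow from the construction.

- A pair of positive score joins nodes of one generation, and its score is their size. Distinct nodes of one generation in the same forest are incomparable.
- Pairwise incomparable nodes of $F_g$, or of $G_g$, have total size at most $K^g$.
- Inside a pair of positive score and generation $j$ there are $b$ copies of the instance $(F_{j-1},G_{j-1})$, with no positive scores between different copies. This is because a conjunction reserves at most one edge on each cycle.

**Lemma 8.** *For every $g\ge0$,*
$$\frac{g\alpha}{2m}\ \le\ \frac{sim(F_g,G_g)}{K^g}\ \le\ \Phi_g:=40q(t+1)+g\Big(\frac2{t+2}+\frac\alpha m\Big).$$

*Proof.* For the lower bound, fix an assignment that satisfies $\alpha$ conjunctions. It selects a perfect matching of $H$ containing every edge that they reserve. Match $a_c$ with $a'_c$ for these conjunctions, and recurse on the $K$ edges of the matching. Each generation contributes $\alpha bK^{g-1}\ge\alpha K^g/(2m)$.

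For the upper bound we use induction on $g$. Put $\Phi=\Phi_{g-1}$, and measure scores in units of $K^{g-1}$. Take a super-imposition with only positive scores, and let $S$ be the set of conjunctions $c$ for which it contains $(a_c,a'_c)$. These pairs contribute $b|S|$. Every other pair belongs to an edge of $H$.

Each isolated edge contributes at most $\Phi$. So does each cycle edge reserved by $S$. Moreover, no pair belongs to another edge sharing an end with an edge reserved by $S$, since descendants of $a_c$ must be matched with descendants of $a'_c$.

Among the pairs on the remaining cycle edges, consider the topmost ones. By the third fact and induction, such a pair and the pairs inside it together contribute at most $1+\Phi$ times its score. By the second fact, the scores of the topmost pairs, added up by edge, form a fractional matching of the remaining graph. That graph is bipartite, so it has an integral matching at least as large.

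By Lemma 7, the cycles therefore contribute at most $(1+\Phi)(2m\Lambda q-\Delta)$, where $\Delta=\max\{0,\Lambda(|S|-\alpha)/40\}$. The total is at most
$$K\Phi+2m\Lambda q+b|S|-\Phi\Delta .$$
Since $\Phi\ge40q(t+1)=40b/\Lambda$, we have $\Phi\Delta\ge b(|S|-\alpha)$. So the total is at most $K\Phi+2m\Lambda q+b\alpha\le K\Phi_g$. □

**Theorem 3.** *Consider the largest common subtree problem for two unordered trees over an unbounded alphabet.*

1. *For every constant $C$, approximation within $C$ is NP-hard.*
2. *For every fixed $\epsilon>0$, no polynomial-time algorithm approximates it within $(\log n)^{1/2-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$. The same holds for randomized algorithms with $\mathrm{BPTIME}$ in place of $\mathrm{DTIME}$.*

*Proof.* We first replace scores by labels. Replace each node by a path that has, for every pair $e$ of positive score containing the node, $w(e)$ consecutive nodes labeled $e$. Attach its children at the bottom of the path.

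A super-imposition of the scored forests gives a label-preserving one of the same value. Conversely, consider the pairs $e$ whose labels are used by a label-preserving super-imposition. If two of them share a node, their other nodes are comparable and of the same generation, hence equal. So distinct used pairs share no node, and they preserve ancestry. Each label $e$ is matched at most $w(e)$ times. The similarity is therefore unchanged. Adding a root with a common new label to both forests turns them into trees and adds $1$. The trees have $n\le K^{O(g)}$ nodes.

Now fix a small $\epsilon>0$, and choose $k$ with $2k+1\le\epsilon(k^2-2)$. Apply Theorem 1 with $\delta=2^{-k^2}$ to a formula of size $N$, and let $U=N^{O(1)}$ be the number of random strings.

For an integer $r\ge1$, form one conjunction for each sequence of $r$ random strings together with an accepted setting for each of them. Discard the contradictory conjunctions. Pad the others with fresh variables so that each has $q=r(k^2+2k)$ literals. Then $m\le(2^{2k}U)^r$, and $\alpha$ is the $r$-th power of the largest number of random strings on which one proof is accepted.

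If $m<(U/2)^r$, the formula is unsatisfiable and we are done. Otherwise put $t=2^{(k^2-2)r}$. A satisfiable formula gives $\alpha/m\ge2^{-(2k+1)r}\ge t^{-\epsilon}$. An unsatisfiable one gives $\alpha/m\le1/t$.

Take $g=t^2$. By Lemma 8, the similarity divided by $K^g$ is at least $t^{2-\epsilon}/2$ in the first case and $O(t\log t)$ in the second. For large $t$, the gap exceeds $t^{1-2\epsilon}$. Also $K\le N^{O(r)}$, so $\log n=O(t^2r\log N)$.

For constant $r$, the reduction takes polynomial time and the gap can be made any constant. This proves the first statement.

For the second, take the least $r$ with $t\ge(\log N)^{1/\epsilon}$. The reduction then takes quasi-polynomial time, and $\log n\le t^{2+2\epsilon}$ for large $N$. The gap exceeds
$$(\log n)^{(1-2\epsilon)/(2+2\epsilon)}\ge(\log n)^{1/2-2\epsilon}.$$
As $\epsilon$ was arbitrary, the statement follows. □

## 7 Conclusions

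The best super-imposition of two arbitrary unordered trees can be approximated within $(\log n)^{2/3+o(1)}$ in randomized polynomial time. Over an unbounded alphabet it admits no constant ratio unless P = NP, and no ratio $(\log n)^{1/2-\epsilon}$ unless NP has quasi-polynomial-time algorithms. The exact exponent remains open, as does the hardness over a fixed alphabet. Our algorithm compares one pair of trees at a time, and we leave sketching and nearest-neighbor search under this measure to future work.
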